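# Coupled backward sampling with momentum: a quadratic speed-up of particle Gibbs at every time horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forced moves in the backward pass of conditional sequential Monte Carlo were recently shown to raise its update rates. We show that they can change the order of its relaxation time. We construct a particle Gibbs sampler with momentum and two particles, the second being the reflection of the reference through an approximate conditional mode. The sampler is exact, and its cost per iteration is linear in the number of time steps. For smooth log-concave smoothing distributions with $d$-dimensional states, coupled Metropolized backward sampling gives it a relaxation time of order $\sqrt\kappa\,d^{1/4}$, where $\kappa$ is a condition number involving second and third derivatives. The constant is universal, so the bound is uniform in the time horizon. At the same step size, ordinary backward sampling needs the square of this number of iterations on every such model, and no selection rule beats the coupled one by more than a constant factor. Uncoupled Metropolized backward sampling misses the speed-up even for independent Gaussian states. Without log-concavity, a Poincaré inequality still gives a bound of order $d^{1/4}$, uniformly in the horizon.

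*Keywords:* Backward sampling, hypocoercivity, nonreversible Markov chain, overrelaxation, particle Gibbs, state-space model.

## 1. Introduction

### 1.1 Particle Gibbs with local proposals

A particle Gibbs sampler (Andrieu, Doucet and Holenstein, 2010) updates the latent trajectory of a state-space model by conditional sequential Monte Carlo (CSMC). It surrounds the current trajectory, called the reference, with particles, and then selects one particle at each of the $T$ time steps. If the selection uses backward sampling (BS) and the model is strongly mixing, a large enough fixed number of particles gives a convergence rate which does not depend on $T$ (Lee, Singh and Vihola, 2020; Karjalainen et al., 2026).

That number grows exponentially with the dimension $d$ of the states. Finke and Thiery (2023) and Corenflos and Finke (2024) therefore place the particles close to the reference. The resulting chains are diffusive: with steps of variance $\eta$, a direction of posterior variance $1/m$ is crossed in about $1/(\eta m)$ iterations.

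### 1.2 Forced moves and momentum

Corenflos (2026) replaced the draws of BS by moves which avoid the reference. This gives Metropolized backward sampling (M-BS) and its coupled version (CM-BS), both of which improve the update rate and the lag-one autocorrelations at each time step. With two particles, the change amounts to replacing Barker's acceptance rule by that of Metropolis. In a reversible sampler, this at most doubles the Dirichlet form.

Samplers with momentum behave differently (Horowitz, 1991; Diaconis, Holmes and Neal, 2000). They can cross the same direction in $1/\sqrt{\eta m}$ iterations, but every rejection reverses the momentum. For small steps, Barker's rule rejects about half of the time, whereas the Metropolis rule almost never does. The selection rule may therefore decide whether CSMC can use momentum at all. The obstacle is that, for a fixed step size and a long series, rejections occur at a positive fraction of the time steps in every iteration.

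### 1.3 Contributions

We introduce a two-particle sampler with momentum (Algorithm 2) and prove that, with CM-BS, it is ballistic uniformly in $T$. For log-concave targets and all small enough $\eta$, its relaxation times satisfy
$$
\tau_{\text{CM-BS}}\asymp\frac1{\sqrt{\eta m}},\qquad \tau_{\text{BS}}\ge\frac1{8\eta m},
$$
with universal constants (Corollary 1). The admissible step size does not decrease with $T$, and it gives $\tau_{\text{CM-BS}}=O(\sqrt\kappa\,d^{1/4})$. This bounds the asymptotic variance of every square-integrable function of the trajectory.

The general upper bound (Theorem 1) needs neither convexity nor strong mixing. The lower bounds (Theorem 2) show that CM-BS is optimal up to a constant, that momentum is needed, and that M-BS does not suffice. The main estimate is Proposition 3: on linear functions, the coupled backward pass acts as an exact reflection, up to an error in operator norm which does not depend on $T$. All proofs are in Appendix A.

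### 1.4 Related work

The closest analysis is that of the proximal bouncy particle sampler by Chen, Chewi, Lu and Zhang (2026). Starting from the proximal sampler of Lee, Shen and Tian (2021), they alternate a reflection of the auxiliary variable with an approximate reflection of the position, and occasionally resample the position. They adapt the modified $L^2$ method of Dolbeault, Mouhot and Schmeiser (2015) to this chain and reduce the analysis to affine functions. We follow this architecture, and Section 4.2 is a variant of their argument. Yuan, Guo and Chen (2026) also accelerate the proximal sampler with reflections, a device which goes back to the overrelaxation of Adler (1981).

Applied to a strongly log-concave smoothing distribution, the bound of Chen et al. (2026) is $\widetilde O(\sqrt{L/m}\,(dT)^{1/4})$ gradient evaluations from a warm start, where $L$ bounds the second derivatives. We remove the dependence on $T$, at the price of a condition on third derivatives which they do not need. Query counts subpolynomial in the total dimension $dT$ are also known (OpenAI, 2026; Guo et al., 2026). They are better than ours in $d$, but they grow with $T$.

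For local proposals, Finke and Thiery (2023) control acceptance rates and jump distances. Metropolis-within-Gibbs samplers have rates per sweep which do not depend on the number of blocks (Tong, Morzfeld and Marzouk, 2020; Secchi and Zanella, 2025), but these rates are diffusive. We know of no earlier bound for a particle Gibbs sampler which is both ballistic and uniform in $T$.

## 2. Reflected particles and momentum

### 2.1 Model and auxiliary variable

Let $x=(x_1,\dots,x_T)$ with $x_t\in\mathbb R^d$, and let
$$
\pi(x)\propto e^{-U(x)},\qquad U(x)=\sum_{t=1}^TU_t(x_{t-1},x_t),
$$
where $U_1$ depends on $x_1$ only. In a state-space model, $e^{-U_t}$ is the transition density times the observation density. We write $\nabla_t$ for the gradient in $x_t$, and $c,C$ for positive universal constants which may change between occurrences. We make two assumptions throughout.

- **(A1)** Each $U_t$ is twice continuously differentiable, with $\|\nabla^2U_t(z)\|_{\rm op}\le L$ and $\|\nabla^2U_t(z)-\nabla^2U_t(z')\|_{\rm F}\le M|z-z'|$ for all $z,z'$.
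- **(A2)** The Poincaré inequality $m\operatorname{Var}_\pi(\varphi)\le\mathbb E_\pi|\nabla\varphi|^2$ holds, with optimal constant $m>0$.

The Frobenius-norm condition is the one used for Hamiltonian Monte Carlo by Chen and Gatmiry (2023), imposed here on each term. By (A1), $\|\nabla^2U\|_{\rm op}\le2L$. Integration by parts gives $\mathbb E_\pi(\partial U)^2\le2L$ for each scalar partial derivative, and hence $m\le2L$. We fix $k\in[0,2L]$ such that $\nabla^2U\succeq-kI$, with $k=0$ if $\pi$ is log-concave.

For a step size $0<\eta\le1/(8L)$, we use the augmentation which underlies local CSMC proposals (Corenflos and Särkkä, 2023):
$$
\mu(x,u)\propto\exp\Bigl\{-U(x)-\frac{|x-u|^2}{2\eta}\Bigr\}.
$$
Under $\mu$, $x\sim\pi$, and the momentum $v:=(u-x)/\sqrt\eta$ is an independent standard Gaussian vector. Let $\nu_u$ be the conditional distribution of $x$ given $u$. Its mode is the zero of the residuals
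$$
R_t(y):=\frac{y_t-u_t}{\sqrt\eta}+\sqrt\eta\,\nabla_tU(y).
$$
A *centre* is any measurable function $\hat x=\hat x(u)$ such that
$$
|R_t(\hat x)|\le\eta m,\qquad t=1,\dots,T.\tag{1}
$$
The exact mode is a centre. Another is computed as follows. Start from $y=u$ and, in successive rounds, replace $y_t$ by $y_t-\sqrt\eta\,R_t(y)$ at all times $t$ with $|R_t(y)|>\eta m$, until none remains.

### 2.2 Conditional SMC with a reflected particle

**Algorithm 1** (Two-particle CSMC). Given $u$ and the reference $x$:

- (a) Set $x_t^+:=x_t$ and $x_t^-:=2\hat x_t-x_t$. For $i,j\in\{+,-\}$, let
$$q_t(i,j):=\exp\{-U_t(x_{t-1}^i,x_t^j)-|x_t^j-u_t|^2/(2\eta)\}.$$
- (b) Compute the normalized weights $W_1^j\propto q_1(+,j)$ and $W_t^j\propto\sum_iW_{t-1}^iq_t(i,j)$. Let $B_t(i\mid j)\propto W_t^iq_{t+1}(i,j)$ for $t<T$, and $B_T(i\mid j):=W_T^i$.
- (c) Set $l_{T+1}:=+$, and draw $l_T,\dots,l_1$ by one of the selection rules below.
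- (d) Return $(x_1^{l_1},\dots,x_T^{l_T})$.

Step (b) sums over the two possible ancestors instead of sampling one. This is the embedded hidden Markov model form of CSMC (Neal, 2003; Finke, Doucet and Johansen, 2016). With two particles, the rules of Corenflos (2026) select $l_t=-$ with the following probabilities:

- BS: $B_t(-\mid l_{t+1})$;
- CM-BS: $\min\{1,\,B_t(-\mid l_{t+1})/B_t(+\mid+)\}$;
- M-BS: that of CM-BS if $l_{t+1}=+$, and that of BS otherwise.

### 2.3 The sampler

**Algorithm 2** (Particle Gibbs with momentum). Given $(x,u)$ and a friction $\gamma\in(0,1]$:

- (a) Replace $u$ by $x-(1-\gamma)(u-x)+\sqrt{\eta\gamma(2-\gamma)}\,\zeta$, with $\zeta$ standard Gaussian.
- (b) With probability $1-\gamma$, update $x$ by Algorithm 1. Otherwise, update it by a refreshment sweep.

A *refreshment sweep* chooses the even or the odd times with equal probabilities, and treats each chosen $t$ independently. It first computes a point $o_t$ by the iteration $y_t\leftarrow y_t-\sqrt\eta\,R_t(y)$, started from $y_t=u_t$ with $y_s=x_s$ for $s\ne t$, and stopped when $|R_t(y)|\le\eta m$. It then makes $\lceil d^{1/4}\rceil$ Metropolis–Hastings steps for the conditional distribution of $x_t$ given $u$ and the other states. These steps use the Crank–Nicolson proposal
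$$
o_t+\sqrt{1-s^2}\,(x_t-o_t)+s\sqrt{\eta'}\,\zeta,\qquad\eta':=\frac{\eta}{1-4\eta L},
$$
where $s$ is drawn uniformly from $\{d^{-1/8},d^{-1/4}\}$ at each step.

If $\gamma=0$, $\hat x$ is the exact mode and every $l_t=-$, then steps (b) and (a) together form an implicit midpoint step of length $2\sqrt\eta$ for Hamiltonian dynamics. If $l_t=+$, the state $x_t$ stays in place and its momentum is reversed. The backward pass thus provides an exact Metropolis correction which rejects locally in time.

## 3. Validity and cost

Let $A$, $K_0$ and $K_1$ be the Markov operators on $L^2(\mu)$ of step (a) of Algorithm 2, of Algorithm 1 and of the refreshment sweep. The operator of Algorithm 2 is
$$
P:=AK,\qquad K:=(1-\gamma)K_0+\gamma K_1.
$$

**Proposition 1.** *For each of the three selection rules, $A$, $K_0$ and $K_1$ are reversible with respect to $\mu$. In particular, Algorithm 2 leaves $\mu$ invariant.*

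The error in the centre therefore causes no bias. The centre can also be computed at a cost per time step which is bounded in $T$.

**Proposition 2.** *The iterations which compute $\hat x$ and $o_t$ terminate. With these iterations and $(x,u)\sim\mu$, the expected number of evaluations of the terms $U_t$ and $\nabla U_t$ in Algorithm 2 is at most*
$$
CT\Bigl\{\log\frac d{\eta m}+\gamma d^{1/4}\Bigr\}.
$$

## 4. Comparison of the selection rules

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$, and $L_0^2$ for its subspace of centred functions. The *relaxation time* is
$$
\tau:=\min\{n:\ \|P^nf\|\le\|f\|/2\text{ for all }f\in L_0^2\}.
$$
On $L^2_0$, the norm of $P^n$ is at most $2^{-\lfloor n/\tau\rfloor}$. Hence, in stationarity, the average of any $f\in L^2(\mu)$ over $n$ iterations has variance at most $4\tau\operatorname{Var}_\mu(f)/n$.

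Let $\Pi_x$ and $\Pi_u$ be the conditional expectations given $x$ and given $u$, and set
$$
\xi:=\frac{x-\hat x(u)}{\sqrt\eta},\qquad\varepsilon:=\eta L\sqrt d,\qquad r:=\eta^{3/2}M\sqrt d+\eta m.
$$
The number $\varepsilon$ measures the interaction of consecutive states under $\nu_u$, and $r$ measures the asymmetry of $\nu_u$ about the centre. Below, $\varepsilon_0\le1/8$ is a sufficiently small universal constant.

### 4.1 The conditional updates

Let $\Pi_{\rm odd}$ and $\Pi_{\rm even}$ be the conditional expectations given $u$ and the states at the odd or the even times, respectively.

**Lemma 1.** *We have $(I-\Pi_{\rm odd})+(I-\Pi_{\rm even})\succeq\frac23(I-\Pi_u)$. Moreover, if each $Y_t$ depends only on the states $x_s$ with $|s-t|\le n$, then, for every $u$,*
$$
\operatorname{Var}_{\nu_u}\Bigl(\sum_tY_t\Bigr)\le\tfrac32(2n+1)^2\sum_t\mathbb E_{\nu_u}Y_t^2.
$$

**Lemma 2.** *The operator $K_1$ is positive semidefinite. If $\varepsilon\le\varepsilon_0$, then $K_1\preceq I-c(I-\Pi_u)$.*

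The proof of Lemma 2 uses the close-coupling method of Andrieu, Lee, Power and Wang (2024). As in Qin (2026), different proposal scales handle sets of different masses.

An exact reflection would map every centred linear function $\ell$ to $-\ell$. The next result shows that CM-BS nearly does so, however many rejections occur along the trajectory.

**Proposition 3.** *Let $\varepsilon\le\varepsilon_0$ and use CM-BS. For every $u$ and $\beta\in\mathbb R^{dT}$, the function $\ell:=\beta\cdot(\xi-\mathbb E_{\nu_u}\xi)$ satisfies*
$$
\|(I+K_0)\ell\|_{L^2(\nu_u)}\le Cr|\beta|.
$$

The bound involves $r$ rather than $\varepsilon$ because the even part of the interaction is unchanged when two consecutive states are reflected together. After a reflection at time $t+1$, the coupled rule therefore rejects at time $t$ only on account of the odd part. After a rejection, it rejects again with probability $O(\varepsilon)$, so runs of rejections are short.

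### 4.2 Ballistic relaxation

To pass from linear functions to all functions, consider the operators $Q:=\Pi_x\Pi_u$ and $G:=I-Q$ on the centred functions of $x$. The operator $Q$ is that of the proximal sampler.

**Lemma 3.** *We have $G\succeq\frac12\eta m\,I$. For every centred $\varphi\in L^2(\pi)$, there are vectors $\beta(u)$ and $\beta'(x)$ with $\mathbb E|\beta'|^2\le\mathbb E|\beta|^2\le2\langle\varphi,G\varphi\rangle$ such that both*
$$
\|(I-\Pi_u)\varphi-\beta\cdot(\xi-\Pi_u\xi)\|^2\quad\text{and}\quad\|(I-\Pi_x)\Pi_u\varphi-\beta'\cdot v\|^2
$$
*are at most $2\|G\varphi\|^2+2\eta k\langle\varphi,G\varphi\rangle$.*

The first assertion is due to Chen, Chewi, Salim and Wibisono (2022). The second says that slowly relaxing functions are nearly linear under both conditional distributions. Together with Proposition 3, it gives our main result.

**Theorem 1.** *There are universal constants $\varepsilon_0$ and $C$ such that, for all $T,d\ge1$, all models satisfying (A1) and (A2), all $\eta\le\varepsilon_0/(L\sqrt d)$ and all $\gamma\in(0,1]$,*
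$$
\tau_{\text{CM-BS}}\le C\,\frac{\gamma^2+\eta(m+k)+\eta^3M^2d}{\gamma\,\eta m}.
$$

The theorem remains true if $m$ is replaced everywhere by a positive lower bound on it. Without convexity, take $k=2L$, $\eta=\varepsilon_0/\{\sqrt d\,(L+M/\sqrt L)\}$ and $\gamma=\sqrt{\eta L}$. This gives
$$
\tau_{\text{CM-BS}}\le C\,d^{1/4}\,\frac Lm\Bigl(1+\frac M{L^{3/2}}\Bigr)^{1/2}.
$$

### 4.3 Lower bounds and the quadratic speed-up

**Theorem 2.** *Let $\eta\le1/(8L)$ and $\gamma\in(0,1]$.*

1. *If step (b) of Algorithm 2 is replaced by any update of $x$ which leaves every $\nu_u$ invariant, then $\tau\ge1/(6\sqrt{\eta m})$.*
2. *If the operator of that update is positive semidefinite, then $\tau\ge1/(8\eta m)$. In particular, $\tau_{\text{BS}}\ge1/(8\eta m)$.*
3. *If step (a) is replaced by an independent draw $u\sim\mathcal N(x,\eta I)$, then $\tau\ge1/(8\eta m)$ for all three selection rules.*
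4. *If $T\ge2$, the states are independent and identically distributed Gaussian vectors under $\pi$, and $\hat x$ is the exact mode, then $\tau_{\text{M-BS}}\ge1/(8\eta m)$.*

Part 1 is a form of the square-root limit for lifted chains (Chen, Lovász and Pak, 1999). Part 2 also covers standard CSMC with BS and any number of particles, whose operator is positive (Chopin and Singh, 2015, Theorem 10). Combining the two theorems gives the order of the relaxation time for every log-concave model.

**Corollary 1.** *Let $\pi$ be log-concave, and set*
$$
\kappa:=\frac Lm+\frac M{m^{3/2}},\qquad\eta_*:=\frac{\varepsilon_0}{\kappa m\sqrt d}.
$$
*For $\eta\le\eta_*$ and $\gamma=\sqrt{\eta m}$,*
$$
\frac1{6\sqrt{\eta m}}\le\tau_{\text{CM-BS}}\le\frac C{\sqrt{\eta m}}.
$$
*With the same step size and any friction, $\tau_{\text{BS}}\ge c\,\tau_{\text{CM-BS}}^2$. For $\eta=\eta_*$,*
$$
\tau_{\text{CM-BS}}\le C\sqrt\kappa\,d^{1/4},\qquad\tau_{\text{BS}}\ge\kappa\sqrt d,
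$$
*and the expected cost in Proposition 2 is at most $CT\log(4\kappa d)$.*

## 5. Illustration

Consider a latent autoregression with binary observations. Let $\rho\in[0,1)$, let $O$ be an orthogonal $d\times d$ matrix, and let
$$
x_1\sim\mathcal N(0,I),\qquad x_t\mid x_{t-1}\sim\mathcal N\bigl(\rho Ox_{t-1},(1-\rho^2)I\bigr),\qquad y_{t,i}\mid x_t\sim\text{Bernoulli}\Bigl(\frac1{1+e^{-x_{t,i}}}\Bigr).
$$
This model is not strongly mixing, but its smoothing distribution is log-concave. The observations contribute a diagonal Hessian with entries in $[0,1/4]$ which are $1$-Lipschitz. Thus (A1) holds with $L=2/(1-\rho)$ and $M=1$.

The prior covariance has norm at most $(1+\rho)/(1-\rho)$, so that $m\ge(1-\rho)/2$ and $\kappa\le7(1-\rho)^{-2}$. By Corollary 1,
$$
\tau_{\text{CM-BS}}\le\frac{C\,d^{1/4}}{1-\rho}
$$
for every $T$ and every data set. With the same constants, the bound of Chen et al. (2026) is $\widetilde O\{(dT)^{1/4}/(1-\rho)\}$.

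## 6. Discussion

For reversible samplers, Corenflos (2026) recommends M-BS as the default and leaves its comparison with CM-BS open. With momentum, the difference between the two is unbounded. After each successful move, M-BS makes an independent draw, which discards the momentum at that time step. CM-BS preserves the momentum and attains the best order possible for the step size.

Our results concern the relaxation time. They give a horizon-free burn-in from a warm start, but not from a start whose $\chi^2$ divergence is exponential in $T$. The lower bound for M-BS is proved for one family of models only, and the comparison in $d$ is made at equal step sizes. Over all $\eta\le1/(8L)$, Theorem 2 gives $\tau_{\text{BS}}\ge L/m$.

The dependence on the usual condition number $L/m$ is a square root when $M\lesssim L\sqrt m$, as in Section 5. When $M$ is of order $L^{3/2}$, the exponent is $3/4$. We do not know whether another choice of particles removes the dependence on $M$, or whether the refreshment sweep can be omitted.

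## Appendix A. Proofs

We write $\Gamma$ for the standard Gaussian measure in any dimension, $\|\cdot\|_q$ for the $L^q(\Gamma)$ norm, and $\Phi$ for the normal distribution function. Besides the Efron–Stein inequality, we use three standard facts.

- **(F1)** For a continuously differentiable $F$ of polynomial growth and $q\ge1$, $\|F-\Gamma(F)\|_q\le C_q\|\nabla F\|_q$. Here $F$ may be vector-valued, with the Frobenius norm on $\nabla F$, and $C_q$ depends on $q$ only. For scalar $F$, also $\Gamma(e^{F-\Gamma(F)})\le\Gamma(e^{2|\nabla F|^2})$ (Pisier, 1986, Theorem 2.2).
- **(F2)** If $\nu\propto e^{-V}$ and $\nabla^2V\succeq aI$ with $a>0$, then $\operatorname{Var}_\nu f\le a^{-1}\mathbb E_\nu|\nabla f|^2$ (Brascamp and Lieb, 1976). If $a=1$, the $h$-neighbourhood of a set of mass $p$ has mass at least $\Phi(\Phi^{-1}(p)+h)$ (Bakry and Ledoux, 1996). For $p\le1/2$ and $h\le1$, this exceeds $p$ by at least $cph\sqrt{\log(1/p)}$.
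- **(F3)** If a $\nu$-reversible kernel $\Theta$ satisfies $\int_E\Theta(z,E^c)\,\nu(dz)\ge\chi\,\nu(E)$ whenever $\nu(E)\le1/2$, then its right spectral gap is at least $\chi^2/8$ (Lawler and Sokal, 1988).

### Proof of Proposition 1

Step (a) is a reversible Gaussian autoregression on $v$. The point $o_t$ does not depend on $x_t$, and the states of one parity are independent given $u$ and the other states. Hence $K_1$ is reversible.

For $K_0$, we use the argument of Corenflos (2026, Proposition 1). Fix $u$. For $\sigma\in\{+,-\}^T$, the map $x\mapsto x^\sigma:=(x_t^{\sigma_t})_t$ preserves Lebesgue measure and, up to their labels, the pairs of particles. The selection rules depend on the labels only through the position of the reference. By the definition of the weights, $\prod_tB_t(\sigma_t\mid\sigma_{t+1})$ is proportional to $\nu_u(x^\sigma)$. It therefore suffices to show that $(b,l)$ is exchangeable when the indices $b$ of the reference have this distribution.

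Given $(b_{t+1},l_{t+1})=(j,j')$, the probability of $(b_t,l_t)=(i,i')$ under BS is $B_t(i\mid j)B_t(i'\mid j')$. Under CM-BS it is
$$
\min\{B_t(i\mid j),B_t(i'\mid j')\}\ \text{ if }i\ne i',\qquad\{B_t(i\mid j)+B_t(i\mid j')-1\}_+\ \text{ if }i=i'.
$$
These expressions are unchanged when $(i,j)$ and $(i',j')$ are exchanged. So is the condition $j=j'$ by which M-BS chooses between them. ∎

### Proof of Proposition 2

By (A1), $\sum_t|\nabla_tU(y')-\nabla_tU(y)|\le3L\sum_t|y_t'-y_t|$. If a round updates the set of times $\mathcal T$ and produces $y'$, then
$$
R_t(y')=R_t(y)\mathbf 1\{t\notin\mathcal T\}+\sqrt\eta\,\{\nabla_tU(y')-\nabla_tU(y)\}.
$$
As $3\eta L\le1/2$, the sum $\Sigma:=\sum_t|R_t(y)|$ decreases by at least $\frac12\sum_{t\in\mathcal T}|R_t(y)|$. While $\Sigma\ge2T\eta m$, each round thus multiplies $\Sigma$ by at most $3/4$. Afterwards, each update of one time step removes at least $\eta m/2$, so at most $4T$ updates remain. The total number of updates is at most $CT\log\{2+\Sigma_0/(T\eta m)\}$, where $\Sigma_0=\sqrt\eta\sum_t|\nabla_tU(u)|$. Each update changes two of the terms $\nabla U_t$.

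Under $\mu$, $\mathbb E|\nabla_tU(x)|\le\sqrt{2Ld}$ and $\mathbb E|\nabla_tU(u)-\nabla_tU(x)|\le CL\sqrt{\eta d}$. Hence $\mathbb E\Sigma_0\le CT\sqrt d$, and Jensen's inequality gives the first term of the bound.

In the computation of $o_t$, each iteration multiplies the residual by at most $2\eta L\le1/4$, and the initial residual again has mean at most $C\sqrt d$. Algorithm 1 uses $O(T)$ further evaluations. The Metropolis–Hastings steps use $O(Td^{1/4})$ evaluations and are run with probability $\gamma$. ∎

### Proof of Lemma 1

Fix $u$. In the variable $\xi$, $\nu_u\propto e^{-V}$ with $\|\nabla^2V-I\|_{\rm op}\le1/4$. Thus (F2) applies with $a=3/4$ to $\nu_u$ and to its conditional distributions.

Let $f$ be a bounded function of $\xi_{\rm even}$ and let $g:=\Pi_{\rm odd}f$. Then $\nabla g=-\operatorname{Cov}(f,\nabla_{\rm odd}V\mid\xi_{\rm odd})$. For a unit vector $w$, the function $w\cdot\nabla_{\rm odd}V$ is $\frac14$-Lipschitz in $\xi_{\rm even}$, so its conditional variance is at most $1/12$. Therefore $|\nabla g|^2\le\operatorname{Var}(f\mid\xi_{\rm odd})/12$ and $\operatorname{Var}g\le\operatorname{Var}(f)/9$. On centred functions, the product of the two projections has norm at most $1/3$, so their sum has norm at most $4/3$. This is the first claim.

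By conditional independence and the Efron–Stein inequality, the first claim gives
$$
\operatorname{Var}F\le\tfrac32\sum_s\mathbb E\operatorname{Var}(F\mid x_j,\ j\ne s).
$$
For $F=\sum_tY_t$, the term of index $s$ is at most $(2n+1)\sum_{|t-s|\le n}\mathbb EY_t^2$. Summing over $s$ gives the second claim. ∎

### Proof of Lemma 2

Fix $t$, $u$ and the other states, and write $x_t=o_t+\sqrt{\eta'}z$. The conditional distribution of $z$ is $\nu\propto e^{-F}\Gamma$, where $\nabla^2F=\eta'(4LI+\nabla_t^2U)$. Since $\eta\le\eta'\le2\eta$ and $m\le2L$,
$$
2\eta L\,I\preceq\nabla^2F\preceq12\eta L\,I,\qquad|\nabla F(0)|\le3\eta L,\qquad|\nabla F(z)|^2\le C\varepsilon^2\frac{1+|z|^2}d.\tag{2}
$$
Let $\Theta_s$ be the kernel which proposes $z'=\sqrt{1-s^2}\,z+s\zeta$ and accepts it with probability $\min\{1,e^{F(z)-F(z')}\}$. The proposal is a positive operator on $L^2(\Gamma)$, and
$$
\min\{e^{-F(z)},e^{-F(z')}\}=\int_0^\infty\mathbf 1\{e^{-F(z)}>a\}\,\mathbf 1\{e^{-F(z')}>a\}\,da.
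$$
Hence $\Theta_s$ is positive. So is $K_1$, which is built from these kernels by mixtures, powers of a mixture and tensor products. Assume from now on that $\varepsilon\le\varepsilon_0$.

*Step 1: a flow bound.* Let $\mathcal G_s$ be the set of points $z$ from which $F(z')-F(z)\le1$ with probability at least $1/4$. Take $z,w\in\mathcal G_s$ with $|z-w|\le s/20$ and, say, $F(z)\le F(w)$. Any proposed point is at least as likely to be accepted from $w$ as from $z$, and the two proposal distributions are within $1/40$ in total variation. So $\Theta_s(z,\cdot)$ and $\Theta_s(w,\cdot)$ have common mass at least $1/(4e)-1/40>1/16$.

For a set $E$ with $p:=\nu(E)\le1/2$, let
$$
E_1:=\{z\in\mathcal G_s\cap E:\Theta_s(z,E^c)<\tfrac1{32}\},\qquad E_2:=\{z\in\mathcal G_s\setminus E:\Theta_s(z,E)<\tfrac1{32}\}.
$$
These sets are at distance at least $s/20$. If $\nu(E_1)\le p/2$, the complement of $E_1\cup E_2$ has mass at least $p/2$. Otherwise, (F2) applied to $E_1$ shows that it has mass at least $cps\sqrt{\log(1/p)}$. By reversibility, the flow out of $E$ is at least $\nu\{\mathcal G_s\setminus(E_1\cup E_2)\}/64$. Therefore
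$$
\int_E\Theta_s(z,E^c)\,\nu(dz)\ge cp\min\{1,s\sqrt{\log(1/p)}\}-\nu(\mathcal G_s^c).\tag{3}
$$

*Step 2: the scale $s=d^{-1/4}$.* Let $\bar z:=\sqrt{1-s^2}\,z$. By convexity and (2), $F(\bar z)-F(z)\le F(0)-\min F\le3\eta L$. With probability at least $1/4$, both $\zeta\cdot\nabla F(\bar z)\le0$ and $|\zeta|^2\le2d$. On this event,
$$
F(z')-F(z)\le3\eta L+12\eta Ls^2d\le15\varepsilon\le1.
$$
Hence $\mathcal G_s=\mathbb R^d$. If $p\le\exp(-d^{1/4})$, the flow in (3) is at least $cpd^{-1/8}$.

*Step 3: the scale $s=d^{-1/8}$.* Suppose first that $z\sim\Gamma$, and let $\theta:=\arcsin s\le2s$. Let $(z_\phi,\zeta_\phi)$ be the rotation of $(z,\zeta)$ by the angle $\phi$, which is again standard Gaussian. Then $F(z')-F(z)=\int_0^\theta\nabla F(z_\phi)\cdot\zeta_\phi\,d\phi$. With $a:=d^{1/4}/\sqrt\varepsilon$, Jensen's inequality and (2) give
$$
\mathbb Ee^{a\{F(z')-F(z)\}}\le\Gamma\bigl(e^{a^2\theta^2|\nabla F|^2/2}\bigr)\le\exp(C\varepsilon d^{1/4}).
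$$
By Markov's inequality, $\Gamma(\mathcal G_s^c)\le2\exp\{-d^{1/4}/(2\sqrt\varepsilon)\}$. By (F1) and (2), $\|d\nu/d\Gamma\|_2^2\le\Gamma(e^{-2\{F-\Gamma(F)\}})\le2$. The Cauchy–Schwarz inequality now gives
$$
\nu(\mathcal G_s^c)\le2\exp\{-d^{1/4}/(4\sqrt\varepsilon)\}.
$$
If $\varepsilon_0$ is small enough, this is at most half of the first term in (3) for all $d$ and all $p\ge\exp(-d^{1/4})$. The flow is then again at least $cpd^{-1/8}$.

*Step 4: the sweep.* By Steps 2 and 3 and (F3), the average of the two kernels has spectral gap at least $cd^{-1/4}$. Its power of order $\lceil d^{1/4}\rceil$ has gap at least $c$, and so does any tensor product of such powers. The sweep over the even times is thus bounded above by $I-c(I-\Pi_{\rm odd})$, and likewise with the parities exchanged. Averaging the two bounds and applying Lemma 1 concludes the proof. ∎

### Proof of Proposition 3

Fix $u$, and let $p_t(\xi):=\mathbb P(l_t=+\mid\xi)$. The output at time $t$ is $\xi_t$ with probability $p_t$ and $-\xi_t$ otherwise, and $K_0$ preserves means. It therefore suffices to prove
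$$
\operatorname{Var}_{\nu_u}\Bigl\{\sum_t(\beta_t\cdot\xi_t)\,p_t\Bigr\}\le Cr^2|\beta|^2.\tag{4}
$$

*Step 1: local potentials.* Let $\hat z_t:=(\hat x_{t-1},\hat x_t)$. For $z=(z',z'')\in\mathbb R^{2d}$, define
$$
D_t(z):=U_t(\hat z_t+\sqrt\eta\,z)-\sqrt\eta\,\nabla U_t(\hat z_t)\cdot z+R_t(\hat x)\cdot z''-\text{const},
$$
with the constant chosen so that $\Gamma(D_t)=0$. The function $D_1$ does not depend on $z'$. Expanding $|x-u|^2$ shows that $\xi$ has a density proportional to $\prod_tg_t(\xi_{t-1},\xi_t)$ with respect to $\Gamma$, where $g_t:=e^{-D_t}$. By (A1) and (1), $|\nabla D_t(z)|\le\eta L(|z|+2)$. By (F1),
$$
\|D_t\|_{36}\le C\varepsilon,\qquad\|g_t-1\|_4\le\|D_t\|_8\,\|e^{|D_t|}\|_8\le C\varepsilon.\tag{5}
$$

Consider the odd function $O_t(z):=D_t(z)-D_t(-z)$. By (A1), $\|\nabla^2O_t(z)\|_{\rm F}\le2\eta^{3/2}M|z|$. For $Z\sim\Gamma$,
$$
\mathbb EU_t(\cdot+\sqrt\eta\,Z)-U_t=\frac12\int_0^\eta\mathbb E\,\Delta U_t(\cdot+\sqrt s\,Z)\,ds.
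$$
Since $\Delta U_t$ is $\sqrt{2d}\,M$-Lipschitz, the gradient of the left-hand side has norm at most $\eta\sqrt{2d}\,M/2$. With (1), this gives $|\Gamma(\nabla O_t)|\le2r$. Applying (F1) first to $\nabla O_t$ and then to $O_t$ yields
$$
\|O_t\|_{36}\le Cr.\tag{6}
$$

*Step 2: densities of blocks.* Define forward messages by $\phi_0:=1$ and
$$
Z_t\phi_t(y):=\int\phi_{t-1}(y')g_t(y',y)\,\Gamma(dy'),
$$
with $Z_t$ such that $\Gamma(\phi_t)=1$. If $\|\phi_{t-1}-1\|_4\le1/2$, then $\|Z_t\phi_t-1\|_4\le\|\phi_{t-1}\|_2\|g_t-1\|_4\le C\varepsilon$. By induction, $|Z_t-1|\le C\varepsilon$ and $\|\phi_t-1\|_4\le1/2$ for all $t$. The normalized backward messages $\psi_t$, started from $\psi_T:=1$, satisfy the same bound.

The density of $(\xi_s,\dots,\xi_t)$ with respect to $\Gamma$ is
$$
\frac1{\Gamma(\phi_t\psi_t)}\;\phi_s(\xi_s)\prod_{j=s+1}^t\frac{g_j(\xi_{j-1},\xi_j)}{Z_j}\;\psi_t(\xi_t).
$$
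Here $\Gamma(\phi_t\psi_t)\ge3/4$, and each of the other $t-s+2$ factors has $L^4$ norm at most $2$. Under $\Gamma$, the factors in odd positions are independent, and so are those in even positions. By the Cauchy–Schwarz inequality, the density has $L^2$ norm at most $2^{t-s+3}$. Hence every function $Y$ of $(\xi_s,\dots,\xi_t)$ satisfies
$$
\mathbb E_{\nu_u}Y^2\le2^{t-s+3}\|Y\|_4^2.\tag{7}
$$

*Step 3: the backward pass.* Identify $\pm$ with $\pm1$ and expand
$$
-D_t(i\xi_{t-1},j\xi_t)=\text{const}+J_t\,ij+a_t\,i+a_t'\,j.
$$
Each coefficient is a signed average of four values of $D_t$. Moreover, $a_t$ and $a_t'$ equal $-\frac14\{O_t(\xi_{t-1},\xi_t)\pm O_t(\xi_{t-1},-\xi_t)\}$. Note that $J_1=a_1=0$, and set all coefficients to zero outside $\{1,\dots,T\}$. Let
$$
h_t:=a_t'+a_{t+1},\qquad e_t:=4(|h_t|+|J_t|+|J_{t+1}|).
$$
Both are functions of $(\xi_{t-1},\xi_t,\xi_{t+1})$. By (5), (6) and the symmetry of $\Gamma$,
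$$
\|h_t\|_{36}\le Cr,\qquad\|e_t\|_{36}\le C\varepsilon.\tag{8}
$$

We have $\nu_u(x^\sigma)\propto\exp(\sum_th_t\sigma_t+\sum_tJ_t\sigma_{t-1}\sigma_t)$, and the $B_t$ are the backward transition probabilities of this distribution. With $b(y):=1/(1+e^{-2y})$, summing out the earlier indices gives $B_t(i\mid j)=b\{i(\lambda_t+J_{t+1}j)\}$, where
$$
\lambda_0=0,\qquad\lambda_t=h_t+\frac12\log\frac{\cosh(\lambda_{t-1}+J_t)}{\cosh(\lambda_{t-1}-J_t)}.\tag{9}
$$
As a function of $\lambda_{t-1}$, the last term vanishes at zero, is bounded by $|J_t|$, and is Lipschitz with constant $\tanh|J_t|\le\min(1,e_t)$. By the definition of CM-BS,
$$
p_{T+1}:=0,\qquad p_t=(1-p_{t+1})\alpha_t+p_{t+1}\alpha_t',\tag{10}
$$
where
$$
\alpha_t:=\Bigl\{1-\frac{b(J_{t+1}-\lambda_t)}{b(J_{t+1}+\lambda_t)}\Bigr\}_+,\qquad\alpha_t':=\bigl\{1-e^{-2(\lambda_t+J_{t+1})}\bigr\}_+.
$$
The value of $p_{T+1}$ is immaterial, because $\alpha_T=\alpha_T'$. Since $\log b$ is $2$-Lipschitz, both $\alpha_t$ and $\alpha'_t$ are $4$-Lipschitz in $\lambda_t$. Also $\alpha_t=0$ when $\lambda_t=0$, whatever the value of $J_{t+1}$. Consequently,
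$$
\alpha_t\le4|\lambda_t|,\qquad\max(\alpha_t,\alpha_t')\le\min(1,e_t).\tag{11}
$$

*Step 4: localization.* Fix $t$. For $n\ge0$, run (9) and (10) with $h_j$ replaced by zero for $|j-t|\ge n$ and $J_j$ replaced by zero for $j\ge t+n$. Call the results $\lambda_j^n$ and $p_j^n$, extended by zero outside $\{1,\dots,T\}$. The bounds (11) still hold, with the original $e_j$. We have $p_t^0=0$, $p_t^n=p_t$ for $n\ge T$, and $p_j^n=0$ for $j\ge t+n$. The difference $p_t^{n+1}-p_t^n$ depends only on the $\xi_j$ with $|j-t|\le n+1$.

Let $H:=\sum_{|j-t|\le n}|h_j|$, which bounds every $|\lambda_j^n|$ and $|\lambda_j^{n+1}|$. We claim that
$$
|p_t^{n+1}-p_t^n|\le4nH\prod_{j=t-n+1}^te_j+8H\prod_{j=t}^{t+n-2}e_j,\tag{12}
$$
where empty products equal one. For $n=0$, this follows from $p_t^1\le4|h_t|$.

Let $n\ge1$. The two versions of (9) differ by $h_{t-n}$ at time $t-n$, and then use the same coefficients up to time $t+n-1$. Therefore
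$$
|\lambda_j^{n+1}-\lambda_j^n|\le\delta:=H\prod_{i=t-n+1}^te_i,\qquad t\le j\le t+n-1.
$$
For $t\le j\le t+n-2$, the coefficient $J_{j+1}$ is the same in both versions. So (10) and (11) give
$$
|p_j^{n+1}-p_j^n|\le4\delta+\min(1,e_j)\,|p_{j+1}^{n+1}-p_{j+1}^n|.
$$
At $j=t+n-1$, both versions have $p_{j+2}=0$, and hence $0\le p_j\le\alpha_j+\alpha_{j+1}\le8H$. Iterating down to $j=t$ proves (12).

*Step 5: summation.* Under $\Gamma$, the $e_j$ with indices in one residue class modulo $3$ are independent. By Hölder's inequality and (8), a product of $n$ consecutive $e_j$ has $L^{12}$ norm at most $(C\varepsilon)^n$. Let $Y_{t,n}:=(\beta_t\cdot\xi_t)(p_t^{n+1}-p_t^n)$. By (8), (12) and Hölder's inequality again,
$$
\|Y_{t,n}\|_4\le C(n+1)^2(C\varepsilon)^{(n-1)_+}\,r|\beta_t|.
$$
If $\varepsilon_0$ is small enough, (7) gives $\mathbb E_{\nu_u}Y_{t,n}^2\le C4^{-n}r^2|\beta_t|^2$. By Lemma 1, the standard deviation of $\sum_tY_{t,n}$ under $\nu_u$ is at most $C(n+1)2^{-n}r|\beta|$. Since $\sum_{n\ge0}Y_{t,n}=(\beta_t\cdot\xi_t)p_t$, summing over $n$ proves (4). ∎

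### Proof of Lemma 3

Let $\beta:=\operatorname{Cov}(\varphi,\xi\mid u)$ and $\beta':=\mathbb E(v\,\Pi_u\varphi\mid x)$, and let $a_j:=\langle\varphi,Q^jG\varphi\rangle$. Since $0\preceq Q\preceq I$, we have $a_0\ge a_1\ge a_2$. By Pythagoras' theorem,
$$
a_0=\|(I-\Pi_u)\varphi\|^2,\qquad a_1=\|(I-\Pi_x)\Pi_u\varphi\|^2,\qquad a_2=\|(I-\Pi_u)Q\varphi\|^2.
$$
Moreover, $a_0-a_2=\langle\varphi,(I+Q)G^2\varphi\rangle\le2\|G\varphi\|^2$.

By (F2), $\operatorname{Cov}(\xi\mid u)\preceq(1-\eta k)^{-1}I$, where $\eta k\le1/4$. The Cauchy–Schwarz inequality gives $\mathbb E|\beta|^2\le a_0/(1-\eta k)\le2a_0$, and Bessel's inequality gives $\mathbb E|\beta'|^2\le a_1$. In particular, $\beta$ and $\beta'$ depend continuously on $\varphi$, and we may assume that $\varphi$ is bounded.

Differentiation under the integral gives $\beta=\sqrt\eta\,\nabla\Pi_u\varphi$ and $\beta'=\sqrt\eta\,\nabla Q\varphi=\mathbb E(\beta\mid x)$. Jensen's inequality, and (F2) applied to $Q\varphi$ under $\nu_u$, yield
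$$
\mathbb E|\beta|^2\ge\mathbb E|\beta'|^2\ge(1-\eta k)a_2.
$$
The first squared norm in the lemma is therefore at most
$$
a_0-2\mathbb E|\beta|^2+\frac{\mathbb E|\beta|^2}{1-\eta k}\le a_0-(1-2\eta k)a_2\le2\|G\varphi\|^2+2\eta ka_0.
$$
The second equals $a_1-\mathbb E|\beta'|^2\le a_0-(1-\eta k)a_2$, and so satisfies the same bound.

Finally, (A2) gives $\eta m\|Q\varphi\|^2\le\mathbb E|\beta'|^2\le\langle\varphi,Q(I-Q)\varphi\rangle$. The spectrum of $Q$ thus lies in $[0,1/(1+\eta m)]$, so that $G\succeq\frac12\eta m\,I$. ∎

### Proof of Theorem 1

We work in $L^2_0$. The operators $K$ and $A$ are self-adjoint contractions, with $K\Pi_u=\Pi_uK=\Pi_u$ and $A\Pi_x=\Pi_xA=\Pi_x$. By Lemma 2, $\|K(I-\Pi_u)\|\le1-c\gamma$. The operator $A$ multiplies Hermite polynomials of degree $j$ in $v$ by $(\gamma-1)^j$, so that $\|A(I-\Pi_x)\|\le1-\gamma$. Set
$$
\Lambda^2:=1+\frac{\gamma^2+r^2+\eta k}{\eta m}.
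$$

*Step 1: the corrector.* For a centred function $\psi$ of $x$, let $\varphi:=G^{-1}\psi$ and $S\psi:=(I-\Pi_u)\varphi$. Then $\Pi_xS\psi=\psi$, and
$$
(S-I)\psi=(I-\Pi_x)S\psi=-(I-\Pi_x)\Pi_u\varphi,\qquad\|S\psi\|^2=\langle\varphi,G\varphi\rangle\le\frac{2\|\psi\|^2}{\eta m}.\tag{13}
$$
Apply Lemma 3 to $\varphi$. Up to remainders of norm at most $C\Lambda\|\psi\|$, the function $S\psi$ equals $\ell:=\beta\cdot(\xi-\Pi_u\xi)$, and $(S-I)\psi$ equals $-\beta'\cdot v$.

Proposition 3, used for each $u$, gives $\|(I+K)\ell\|\le C(r+\gamma)(\mathbb E|\beta|^2)^{1/2}$. Also $(I+A)(\beta'\cdot v)=\gamma\,\beta'\cdot v$. Because $\mathbb E|\beta'|^2\le\mathbb E|\beta|^2\le4\|\psi\|^2/(\eta m)$, it follows that
$$
\|(I+K)S\psi\|+\|(I+A)(S-I)\psi\|\le C\Lambda\|\psi\|.\tag{14}
$$
The first function in (14) is orthogonal to the functions of $u$, and the second to the functions of $x$.

Define $\Psi(f):=\langle f,(S-I)\Pi_xf\rangle$. By (13), $|\Psi(f)|\le\sqrt{2/(\eta m)}\,\|f\|^2$.

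*Step 2: one iteration.* For $f\in L_0^2$, let
$$
g:=Kf,\qquad f_0:=\Pi_xf,\qquad g_0:=\Pi_xg,\qquad a:=\|(I-\Pi_u)f\|,\qquad b:=\|(I-\Pi_x)g\|.
$$
Then $Pf=Ag$ and $\Pi_xPf=g_0$. The two contraction bounds give
$$
\|f\|^2-\|Pf\|^2\ge c\gamma(a^2+b^2).\tag{15}
$$
We have $\Psi(f)=\langle f,Sf_0\rangle-\|f_0\|^2$. By self-adjointness,
$$
\Psi(Pf)=\|g_0\|^2-\langle f,KSg_0\rangle+\langle g,(I+A)(S-I)g_0\rangle.
$$
Subtracting,
$$
\begin{aligned}
\Psi(Pf)-\Psi(f)={}&\|f_0\|^2+\|g_0\|^2+\langle f,S(g_0-f_0)\rangle\\
&-\langle f,(I+K)Sg_0\rangle+\langle g,(I+A)(S-I)g_0\rangle.
\end{aligned}
$$
By (14) and the orthogonality noted after it, the last two terms are at most $C\Lambda(a+b)\|g_0\|$ in absolute value.

For the third term, note that $h:=g-f$ satisfies $\Pi_uh=0$ and $\|h\|\le2a$. With $\psi:=\Pi_xh=g_0-f_0$,
$$
\|S\psi\|^2=\langle\psi,G^{-1}\psi\rangle=\langle h,G^{-1}\psi\rangle=\langle h,S\psi\rangle.
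$$
Hence $\|S\psi\|\le2a$. As $S\psi$ is orthogonal to the functions of $u$, $|\langle f,S\psi\rangle|\le2a^2$. By Young's inequality,
$$
\Psi(Pf)-\Psi(f)\ge\tfrac12\|g_0\|^2-C\Lambda^2(a^2+b^2).\tag{16}
$$

*Step 3: contraction.* Let $\mathcal L(f):=\|f\|^2-\omega\Psi(f)$, where $\omega:=c_1\gamma/\Lambda^2$ and $c_1$ is a small universal constant. Since $\Lambda^2\ge2\gamma/\sqrt{\eta m}$, we have $\frac12\|f\|^2\le\mathcal L(f)\le\frac32\|f\|^2$. By (15) and (16), for $c_1$ small enough,
$$
\mathcal L(f)-\mathcal L(Pf)\ge\frac\omega2(\|g_0\|^2+b^2)=\frac\omega2\|g\|^2\ge\frac\omega2\|Pf\|^2\ge\frac\omega3\mathcal L(Pf).
$$
Thus $\|P^nf\|^2\le3(1+\omega/3)^{-n}\|f\|^2$, and $\tau\le C\Lambda^2/\gamma$. The theorem follows from $r^2\le2\eta^3M^2d+\eta m$. ∎

### Proof of Theorem 2

As $m$ is optimal in (A2), there is a centred function $f$ of $x$ with $\|f\|=1$ and $\mathbb E_\pi|\nabla f|^2\le3m/2$. By (F2),
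$$
\delta:=\|(I-\Pi_u)f\|^2\le\tfrac43\eta\,\mathbb E_\pi|\nabla f|^2\le2\eta m.
$$
Let $K$ denote the operator of the update of $x$, and let $f_j:=P^jf$. Because $A$ is self-adjoint and $Af=f$,
$$
1-\|P^nf\|\le1-\langle f,P^nf\rangle=\sum_{j=0}^{n-1}\langle f,(I-K)f_j\rangle.\tag{17}
$$
If $\tau$ is finite, the left-hand side is at least $1/2$ for $n=\tau$.

*Part 1.* Since $\Pi_u(I-K)=0$, each term of (17) is at most $2\sqrt\delta$. Hence $\tau\ge1/(4\sqrt\delta)\ge1/(6\sqrt{\eta m})$.

*Part 2.* If $K$ is positive, then $I-K\preceq I-\Pi_u$ and $I-K\preceq I-K^2$. Therefore $\langle f,(I-K)f\rangle\le\delta$, and
$$
\sum_j\langle f_j,(I-K)f_j\rangle\le\sum_j(\|f_j\|^2-\|f_{j+1}\|^2)\le1.
$$
By the Cauchy–Schwarz inequality, (17) is at most $\sqrt{n\delta}$, so that $\tau\ge1/(4\delta)$. Under BS, $K_0$ is the conditional expectation given $u$ and the unordered pairs of particles. It is thus positive, and so is $K$, by Lemma 2.

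*Part 3.* Now $A=\Pi_x$, so $P$ is self-adjoint on the functions of $x$, and $\langle f,Pf\rangle\ge1-2\delta\ge0$. By the spectral theorem and Jensen's inequality, $\|P^nf\|\ge(1-2\delta)^n\ge1-2n\delta$. Again $\tau\ge1/(4\delta)$.

*Part 4.* Under $\nu_u$, the states are independent and symmetric about their modes, so all the $B_t(i\mid j)$ equal $1/2$. Under M-BS, $l_T=-$ almost surely, and $l_{T-1}$ is then uniform. The functions of $(x_{T-1},u_{T-1})$ form a subspace which is invariant under $A$, $K_0$ and $K_1$. On this subspace, $K_0$ is the average of the identity and a reflection, so $K$ is positive. The proof of Part 2 applies, with $f$ the standardized leading principal component of $x_{T-1}$. ∎

### Proof of Corollary 1

If $\eta\le\eta_*$, then $\eta L\sqrt d\le\varepsilon_0$ and $\eta^3M^2d\le\eta m$. Theorem 1 with $k=0$ and $\gamma=\sqrt{\eta m}$ gives the upper bound. The lower bounds are Parts 1 and 2 of Theorem 2. For $\eta=\eta_*$, we have $1/(\eta m)=\kappa\sqrt d/\varepsilon_0$, with $\varepsilon_0\le1/8$ and $\kappa\ge1/2$. In particular $\gamma d^{1/4}\le1$, and the cost follows from Proposition 2. ∎
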